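\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{algorithm2e}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{babel}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\St}{\mathcal{S}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Sp}{\mathcal{S}_{\mathrm{p}}}
\newcommand{\pl}{\mathrm{j}}
\newcommand{\maxn}{\mathrm{Max}^{n}}
\newcommand{\ubfm}{\mathrm{UBFM}^{n}}
\newcommand{\desc}{\mathrm{descent}^{n}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Completeness of Unbounded Best-First Algorithms\\
in Multiplayer Games with Cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Unbounded best-first minimax, descent and their multiplayer versions are known
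to be complete on finite acyclic games, under a tie-breaking hypothesis in the
multiplayer case. We give them a new completion rule and prove that they are
then complete on all finite deterministic perfect information games with
terminal payoffs and a common outcome for infinite plays. Cycles, ties and any
number of players are allowed. In polynomial time, the algorithms find a play
which, for every $\eps>0$, is the play of a subgame-perfect $\eps$-equilibrium
in randomized strategies. We then consider infinite games with finite branching
and finitely many outcomes. There, fair versions of the algorithms stop
whenever some order of exploration does and, in the two-player zero-sum case,
whenever a finite part of the game determines the value.
\end{abstract}

\section{Introduction}

Unbounded Best-First Minimax~\cite{korf} explores a game by repeatedly
extending the line of play that currently looks best. Descent~\cite{learning}
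is a variant which prolongs this line to the end of the game. Both are used
with the completion technique~\cite{learning}, which records the states whose
value is already certain. Cohen-Solal~\cite{source} proved that they are then
complete: on a two-player zero-sum game whose states form a finite acyclic
graph, they eventually return the minimax value. The same article introduces
$n$-player versions, $\ubfm$ and $\desc$, and proves that they return the
$\maxn$ value~\cite{maxn} if, in addition, no player is indifferent between two
distinct outcomes. The two-player theorem has since been extended to arbitrary
orders of exploration~\cite{class}, and multiplayer and stochastic versions have
been studied experimentally~\cite{multi,stoch}.

These completeness theorems all assume that a position never repeats. Outside
the two-player zero-sum case, this is a serious restriction. On a graph with
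cycles, the recursion defining the $\maxn$ value may have no solution
(Example~\ref{ex:three}), and the game may have no exact subgame-perfect
equilibrium at all (Example~\ref{ex:sv}).

In this article we remove both the acyclicity and the tie-breaking hypotheses,
the first being the real difficulty. Infinite plays receive one fixed outcome,
which each player may rank anywhere. We replace completion by a rule that we
call \emph{set completion}. With this rule, on every finite game, $\ubfm$ and
$\desc$ stop in polynomial time with a nonempty set of outcomes. Each of these
outcomes is reached with probability one in a subgame-perfect
$\eps$-equilibrium, for every $\eps>0$. If there are no ties, the set is exactly
the set of outcomes of such equilibria that are nearly deterministic in every
subgame (Section~\ref{sec:finite}, Theorem~\ref{thm:main}). On the games
of~\cite{source}, its only element is the minimax or $\maxn$ value. We then
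treat infinite games with finite branching and finitely many outcomes. A fair
search stops whenever any order of exploration does and, for two-player
zero-sum games, whenever a finite part of the game determines the value
(Section~\ref{sec:infinite}, Theorem~\ref{thm:infinite}).

The closest results come from game theory. Kuipers, Flesch, Schoenmakers and
Vrieze~\cite{kuipers} proved that the finite games considered here have
subgame-perfect $\eps$-equilibria, building on an iterative method for
nonnegative payoffs~\cite{positive}. The threats executed with small
probability that we use are modelled on their threat pairs. Their proof yields
a finite algorithm. We know of no polynomial bound for it, nor for any other
algorithm covering the whole class; polynomial time was known for the subclass
of free transition games~\cite{free}. Bruy\`ere, Le Roux, Pauly and
Raskin~\cite{weak} label states with shrinking sets of outcomes to construct
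\emph{weak} subgame-perfect equilibria, which only resist finitely many
deviations. Our rules (C1) and (C3) and Lemma~\ref{lem:safe} follow their work.
Pure subgame-perfect equilibria, when they exist, also have fixed-point
characterizations~\cite{plays,nego}. All these methods process the entire game.
Our main new ingredient is Lemma~\ref{lem:rank}, which strengthens a
reachability invariant of~\cite{weak}. It shows that a further rule, (C4),
aimed at infinite deviations, never empties a label, in whatever order the
rules are applied. This gives the polynomial algorithm, and it is also what
allows the search to stop before it has seen the whole game. Finally, sets of
outcomes have been backed up in game trees before~\cite{soft}, and two-player
zero-sum games with cycles are classically solved by backward
induction~\cite{gurvich} or by local fixed-point algorithms~\cite{liu}.

\section{Completeness in Perfect Games with Cycles}\label{sec:finite}

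We first define the games and the equilibria. We then describe set completion
and the two search algorithms, and lastly we prove that they are complete. To
prepare Section~\ref{sec:infinite}, the set of states is assumed finite only
where we say so.

\subsection{Perfect Games with Cycles}

\begin{defn}
A \emph{game} with $n$ players consists of:
\begin{itemize}
\item a finite or countable directed graph $(\St,\Ac)$ in which each state $s$
has a finite set $\Ac(s)$ of children; $s$ is \emph{terminal} if
$\Ac(s)=\emptyset$;
\item a player $\pl(s)\in\{1,\dots,n\}$ for each non-terminal state $s$;
\item a finite set $O$ of at least two outcomes, an outcome $f(s)$ for each
terminal state $s$, and a distinguished outcome $\omega$;
\item a payoff function $u_i:O\to[0,1]$ for each player $i$.
\end{itemize}
A \emph{play} is a maximal path. Its outcome is $f(s)$ if it ends in $s$, and
$\omega$ if it is infinite. The game is \emph{tie-free} if each $u_i$ is
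injective. Its \emph{gap} is then $g=\min_i\min_{x\neq y}|u_i(x)-u_i(y)|$.
\end{defn}

For each player $i$ we fix a strict total order $\prec_i$ on $O$ such that
$x\prec_i y$ implies $u_i(x)\le u_i(y)$. We write $\min_i$ for the minimum in
this order. In a two-player zero-sum game ($u_1+u_2$ constant), we take
opposite orders.

The multiplayer games of~\cite{source} are finite and acyclic. Their outcomes
are the pairs formed by the gain vector and the terminal evaluation vector,
and each player compares its own two coordinates lexicographically. We add
$\omega$ as an outcome which is worst for everyone. The tie-breaking hypothesis
of~\cite{source} then says that the game is tie-free.

\begin{defn}
Fix a root $s_0$. A \emph{history} is a finite path from $s_0$. A strategy of
player $i$ assigns a probability distribution on $\Ac(s)$ to each history
ending in a state $s$ with $\pl(s)=i$. A strategy profile is an
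\emph{$\eps$-equilibrium} if, after every history, no player can increase its
expected payoff by more than $\eps$ by changing its strategy. It is
\emph{exact} if $\eps=0$. A profile is \emph{$\eps$-concentrated} if, after
every history, some outcome has probability at least $1-\eps$.
\end{defn}

Thus all equilibria in this article are subgame-perfect. A pure profile is
$0$-concentrated. Two examples show what can be asked of a search algorithm.

\begin{example}\label{ex:three}
Take three players, with indices modulo $3$. At $s_k$, player $k$ either exits
with outcome $x_k$ or moves to $s_{k+1}$, and
$x_{k+1}\succ_k x_k\succ_k x_{k+2}\succ_k\omega$. In a solution of the $\maxn$
recursion, player $k$ exits if and only if player $k+1$ does not. This is
impossible on a cycle of length three.
\end{example}

\begin{example}[Solan and Vieille~\cite{solan}]\label{ex:sv}
At $s_1$, player $1$ exits with outcome $a$ or moves to $s_2$. At $s_2$, player
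$2$ exits with outcome $b$ or moves to $s_1$. The payoffs are
$u(a)=(\frac12,1)$, $u(b)=(0,\frac12)$ and $u(\omega)=(1,0)$.

This game has no exact equilibrium, and no pure $\eps$-equilibrium with
$\eps<\frac12$. Indeed, in either kind of equilibrium every subgame would end
almost surely, because player $2$ can secure $\frac12$ at each of its turns. If
player $2$ exits with positive probability at some turn, then player $1$ exits
for sure at the preceding turn and, by backward induction, player $2$ never
exits earlier. So player $2$ may exit at one turn at most. In later subgames,
player $1$ receives $\frac12$ and would receive $1$ by never exiting.
\end{example}

Both randomization and a positive $\eps$ are therefore necessary in general.

\subsection{Algorithms}

\subsubsection{Set Completion}

The completion value of a state becomes the set of outcomes that have not yet
been ruled out there. A \emph{labeling} $c$ assigns a set $c(s)\subseteq O$ to
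each state, with $c(s)\subseteq\{f(s)\}$ when $s$ is terminal. The initial
labeling gives $\{f(s)\}$ to terminal states and $O$ to all others. Given $c$,
a non-terminal state $s$ and an outcome $o$, we use the following terms.
\begin{itemize}
\item An \emph{$o$-child} of $s$ is a child $w$ with $o\in c(w)$.
\item The state $s$ \emph{rejects} $o$ if it has a child $w$ such that
$x\succ_{\pl(s)}o$ for all $x\in c(w)$. It then also rejects every outcome
below $o$ for $\pl(s)$. Rejections persist when labels shrink.
\item An \emph{$(i,o)$-threat} at $s$ is a triple $(w,w',o')$, where $w$ and
$w'$ are distinct children of $s$, $o\in c(w)$, $o'\in c(w')$, $o'\prec_i o$
and $o'\prec_{\pl(s)}o$.
\end{itemize}
A threat hurts player $i$. It also hurts the player who executes it, who is
therefore not tempted to use it more often than prescribed.

\begin{defn}
Let $R$ be a nonempty set of non-terminal states whose labels all contain $o$.
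A state of $R$ is \emph{confined} if all its $o$-children are in $R$. The pair
$(o,R)$ is a \emph{cut} for $c$ if one of the following holds.
\begin{description}
\item[(C1)] $R=\{s\}$ and $s$ rejects $o$.
\item[(C2)] $o=\omega$, $R=\{s\}$ and $s$ has no $\omega$-child.
\item[(C3)] $o\neq\omega$ and every state of $R$ is confined.
\item[(C4)] There is a player $i$ with $o\prec_i\omega$ such that every
$s\in R$ satisfies (a) or (b):
\begin{description}
\item[(a)] $s$ is confined and, if $\pl(s)\neq i$, there is no $(i,o)$-threat
at $s$;
\item[(b)] $\pl(s)=i$ and $s$ has a child $w\in R$ with $\min_i c(w)=o$.
\end{description}
\end{description}
\emph{Applying} the cut deletes $o$ from $c(s)$ for all $s\in R$. A labeling is
\emph{stable} if it has no cut. It is \emph{derived} if it is obtained from the
initial labeling by a sequence of cuts.
\end{defn}

When $\St$ is infinite, this sequence may be transfinite, with intersections
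taken at limit stages. Rule (C4) describes a region in which player $i$ can
keep the play forever, which it prefers to $o$, and in which the other players
have no threat to deter it.

\begin{example}
In Example~\ref{ex:three}, cuts of type (C1) lead to the stable labeling
$c(s_k)=\{x_k,x_{k+1}\}$. In Example~\ref{ex:sv}, (C1) deletes $b$ at $s_1$ and
$\omega$ at $s_2$, then (C2) deletes $\omega$ at $s_1$, and (C1) deletes $b$ at
$s_2$. Both labels are now $\{a\}$. The pair $(a,\{s_1,s_2\})$ is not a cut of
type (C4), because exiting gives player $2$ a $(1,a)$-threat.
\end{example}

\subsubsection{Unbounded $\maxn$ and Descent with Set Completion}

The algorithms maintain the set $\Sp$ of expanded states. The root, the states
of $\Sp$ and their children are \emph{known}. Each known state $s$ has a label
$c(s)$ and a heuristic value $v(s)\in\mathbb{R}^n$, initialized by an arbitrary
evaluation function $f_\theta$. States outside $\Sp$ keep their initial label.

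A state is \emph{open} if its label has at least two elements. Let $U(s)$ be
the set of endpoints of the paths from $s$ whose states are all open and,
except perhaps the last, expanded. In particular, $U(s)$ contains $s$ if $s$ is
open and is empty otherwise. The resolution value is
\[
r(s)=1\ \text{ if }U(s)\subseteq\Sp,\qquad r(s)=0\ \text{ otherwise.}
\]
Algorithm~\ref{alg:search} describes an iteration, which is repeated on the
root $s_0$ while $r(s_0)=0$. The function \texttt{select} is only called on
states with $r=0$, so it always finds a state to expand.

\begin{algorithm}[!ht]
\DontPrintSemicolon\SetAlgoNoEnd
\SetKwProg{Fn}{Function}{}{}
\SetKwFunction{Expand}{expand}
\SetKwFunction{Select}{select}
\SetKwFunction{Iteration}{iteration}
\Fn{\Expand{$s$}}{
  $\Sp\leftarrow\Sp\cup\{s\}$\;
  \ForEach{child $w$ of $s$ met for the first time}{
    \eIf{$w$ is terminal}{$c(w),v(w)\leftarrow\{f(w)\},u(f(w))$\;}
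    {$c(w),v(w)\leftarrow O,f_\theta(w)$\;}
  }
  \lWhile{$c$ has a cut $(o,R)$ with $R\subseteq\Sp$}{apply it}
}
\BlankLine
\Fn{\Select{$s$}}{
  search depth-first from $s$ through open states, entering each at most once
  and trying the children $w$ of a state $x$ by decreasing $v(w)_{\pl(x)}$\;
  return the current path as soon as it reaches a state outside $\Sp$\;
}
\BlankLine
\Fn{\Iteration{$s$}}{
  $L\leftarrow$ the empty list\;
  \Repeat{the algorithm is $\ubfm$, or $r(s)=1$}{
    append \Select{$s$} to $L$\;
    $s\leftarrow$ the last state of $L$\;
    \Expand{$s$}\;
  }
  \ForEach{$x$ in $L$, in reverse order}{
    \eIf{$c(x)$ is a singleton $\{o\}$}{$v(x)\leftarrow u(o)$\;}
    {$v(x)\leftarrow v(w)$ for a child $w$ maximizing $v(w)_{\pl(x)}$\;}
  }
}
\caption{An iteration of $\ubfm$ or $\desc$ with set completion. The first
expands one state. The second continues until the state it has just expanded
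is resolved.\label{alg:search}}
\end{algorithm}

As in~\cite{class}, correctness will not depend on the order of exploration. We
call \emph{search} any procedure that calls \texttt{expand} on known,
non-terminal, unexpanded states for as long as $r(s_0)=0$. The labeling of a
search is always derived.

\subsection{Proof of Completeness}

We first define the object that replaces the $\maxn$ value and show that it is
never empty. We next relate it to equilibria. We then show that the algorithms
compute it.

\begin{lem}\label{lem:restrict}
Let $(o,R)$ be a cut for $c$, let $d$ be a labeling, and let $R'\subseteq R$ be
a nonempty set of states whose $d$-labels contain $o$. Suppose that every child
$w$ of a state of $R'$ satisfies $d(w)\subseteq c(w)$, and belongs to $R'$
whenever $w\in R$ and $o\in d(w)$. Then $d$ has a cut $(o,R'')$ with
$R''\subseteq R'$.
\end{lem}

\begin{proof}
If a state of $R'$ rejects $o$ for $d$, use (C1). Otherwise $(o,R)$ is not of
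type (C1), and we claim that $(o,R')$ is a cut of the same type for $d$.
Confinement, absence of an $\omega$-child and absence of a threat all pass from
$(c,R)$ to $(d,R')$. Let $s\in R'$ satisfy (b) with the child $w$. All elements
of $d(w)$ are $\succeq_i o$ and $s$ does not reject $o$ for $d$, so
$o\in d(w)$. Hence $w\in R'$ and $\min_i d(w)=o$.
\end{proof}

Let $d$ be stable, let $d\subseteq c$ statewise, and let $(o,R)$ be a cut for
$c$. By the lemma, $\{s\in R\mid o\in d(s)\}$ is empty, so the inclusion
survives the cut. Hence every stable labeling is contained in every derived
labeling. Moreover, any sequence of cuts can be prolonged until it reaches a
stable labeling. This justifies the following definition.

\begin{defn}
We denote by $M$ the greatest stable labeling. Every derived labeling contains
$M$ and can be reduced to $M$ by further cuts.
\end{defn}

Call a child $w$ of $s$ \emph{safe} if $s$ rejects no element of $c(w)$.

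\begin{lem}\label{lem:safe}
Let $c$ be derived and let $s$ be non-terminal.
\begin{enumerate}
\item If $w$ is a child of $s$ and $o\in c(w)\setminus c(s)$, then $s$ rejects
$o$. In particular, $c(w)\subseteq c(s)$ if $w$ is safe.
\item The state $s$ has a safe child.
\end{enumerate}
\end{lem}

\begin{proof}
1. Consider the cut $(o,R)$ that deleted $o$ at $s$. At that time $w$ was an
$o$-child of $s$ outside $R$. So either the cut was of type (C1), or it was of
type (C4) and $s$ satisfied (b). In both cases $s$ rejected $o$ just after the
cut, and it still does.

2. A child with an empty label is safe. If there is none, a child $w$
maximizing $\min_{\pl(s)}c(w)$ in the order $\prec_{\pl(s)}$ is safe.
\end{proof}

Let $c$ be a labeling and let $Y\subseteq O\setminus\{\omega\}$. Put
$G_Y=\{s\mid c(s)\subseteq Y\}$. A non-terminal state is \emph{$Y$-passive} if
all the outcomes it rejects are in $Y$. Given a map $\rho$ from $G_Y$ to the
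ordinals, a child $w$ of $s\in G_Y$ is \emph{$\rho$-lower} if $w\in G_Y$ and
$\rho(w)<\rho(s)$. We call $\rho$ a \emph{$Y$-rank} if every non-terminal
$s\in G_Y$ satisfies two conditions:
\begin{itemize}
\item $s$ has a $\rho$-lower child;
\item if $s$ is $Y$-passive, all its children are $\rho$-lower.
\end{itemize}

\begin{lem}\label{lem:rank}
A derived labeling has a $Y$-rank for every $Y\subseteq O\setminus\{\omega\}$.
Consequently none of its labels is empty, and $M(s)\neq\emptyset$ for all $s$.
\end{lem}

\begin{proof}
The consequence follows by taking $Y=\emptyset$. A state of least rank in
$G_\emptyset$ would be terminal, but terminal labels never change.

We construct the ranks along the sequence of cuts, for all $Y$ at once, and
never modify a rank already assigned. Initially $G_Y$ contains only terminal
states, which get rank $0$. Along the sequence, $G_Y$ grows and the set of
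$Y$-passive states shrinks. So the two conditions remain true at states already
ranked. At a limit stage we take the union of the earlier ranks. It covers
$G_Y$ because each label changes finitely often.

Now let a cut $(o,R)$ turn $c$ into $c'$, and fix $Y$. All notions refer to $c$
unless $c'$ is mentioned. Let $N$ be the set of states that enter $G_Y$. We may
assume that $N\neq\emptyset$. Then $o\notin Y$ and $N=R\cap G_{Y\cup\{o\}}$.
Define
\[
Z=Y\cup\{o\}\ \text{ for (C3)},\qquad
Z=Y\cup\{x\mid x\preceq_i o\}\ \text{ for (C4) with player $i$}.
\]
In both cases $\omega\notin Z$ and $N\subseteq G_Z$, and we let $\beta$ be the
$Z$-rank of $c$. For (C1) and (C2), let $\beta=0$. Choose an ordinal $\alpha$
above all values of the $Y$-rank of $c$. Extend this rank to a map $\rho$ on
$G_Y\cup N$ by setting $\rho(s)=\alpha+\beta(s)$ on $N$. We must check the two
conditions, for $c'$, at each $s\in N$.

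Call a child $w$ of $s$ \emph{near} if $c(w)\subseteq Y\cup\{o\}$. We use three
facts.
\begin{enumerate}
\item[(i)] Safe children are near. If $s$ is $Y$-passive for $c'$, then it is
$Y$-passive for $c$ and all its children are near. Both statements follow from
Lemma~\ref{lem:safe}.
\item[(ii)] A near child which is not an $o$-child is in $G_Y$, so it is
$\rho$-lower.
\item[(iii)] A near child in $R$ is in $N$. Hence, for (C3) and (C4), if $s$ is
confined then every near $\beta$-lower child is $\rho$-lower.
\end{enumerate}

\emph{Case 1: $s$ rejects $o$.} This covers (C1). The state $s$ is not
$Y$-passive for $c'$. A safe child is near and is not an $o$-child, so it is
$\rho$-lower. From now on, $s$ does not reject $o$.

\emph{Case 2: type (C2).} There is no $o$-child, and (i) and (ii) give both
conditions.

\emph{Case 3: type (C3).} A $\beta$-lower child lies in $G_Z$, so it is near,
and it is $\rho$-lower by (iii). The state $s$ has such a child. If $s$ is
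$Y$-passive for $c'$, then it is $Z$-passive, so all its children are
$\beta$-lower.

In the remaining cases the cut is of type (C4). If $\pl(s)=i$, then $s$ is
$Z$-passive, because it rejects only outcomes $\prec_i o$.

\emph{Case 4: $s$ satisfies (b) with the child $w$.} All elements of $c(w)$ are
$\succeq_i o$, so $w$ is safe. It is thus near and in $R$, hence in $N$. It is
$\beta$-lower because $s$ is $Z$-passive. So it is $\rho$-lower. Moreover, $s$
rejects $o$ for $c'$, so it is not $Y$-passive for $c'$.

\emph{Case 5: $s$ satisfies (a) and is $Z$-passive.} All its children are
$\beta$-lower, and (i) and (iii) give both conditions.

\emph{Case 6: $s$ satisfies (a) and is not $Z$-passive.} Then $s$ is not
$Y$-passive for $c'$, so one $\rho$-lower child suffices. Also $\pl(s)\neq i$,
so there is no $(i,o)$-threat at $s$. Let $w'$ be a $\beta$-lower child. If it
is near, we conclude by (iii). Otherwise pick
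$o'\in c(w')\setminus(Y\cup\{o\})$. Since $c(w')\subseteq Z$, we have
$o'\prec_i o$. Since $o'\notin c(s)$, the state $s$ rejects $o'$ by
Lemma~\ref{lem:safe}. It does not reject $o$, so $o'\prec_{\pl(s)}o$. Let $w$ be
a safe child. It is near, so $w\neq w'$. As $(w,w',o')$ is not a threat,
$o\notin c(w)$. By (ii), $w$ is $\rho$-lower.
\end{proof}

We now build equilibria. In the next lemma and the next proposition,
$o$-children, rejections and threats refer to $M$. Let
$V_o=\{s\mid o\in M(s)\}$. An \emph{$o$-play} is a play with outcome $o$ whose
states are all in $V_o$.

\begin{lem}\label{lem:plans}
Every $s\in V_o$ is the start of an $o$-play. Moreover, if $o\prec_i\omega$,
there is a map $\kappa_{i,o}$ from $V_o$ to the ordinals such that, for every
non-terminal $s\in V_o$:
\begin{enumerate}
\item either $s$ has an $o$-child with smaller $\kappa_{i,o}$, or
$\pl(s)\neq i$ and there is an $(i,o)$-threat at $s$;
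\item if $\pl(s)=i$, every child $w$ with $\min_i M(w)=o$ has smaller
$\kappa_{i,o}$.
\end{enumerate}
\end{lem}

\begin{proof}
If $o=\omega$, keep moving to $\omega$-children, which is possible because
there is no cut of type (C2). If $o\neq\omega$, the states of $V_o$ that cannot
reach a terminal state inside $V_o$ would form a cut of type (C3), so there are
none.

Set $\kappa_{i,o}=0$ on the terminal states of $V_o$. As long as the set $R$ of
unnumbered states of $V_o$ is nonempty, $(o,R)$ is not a cut of type (C4). So
some $s\in R$ satisfies neither (a) nor (b). Give it the next ordinal. The
failure of (a) is property~1, and the failure of (b) is property~2.
\end{proof}

\begin{prop}\label{prop:equilibrium}
Let $\pi$ be an $o$-play from $s_0$, for some outcome $o$, and let $0<\eps<1$.
There is an $\eps$-concentrated $\eps$-equilibrium that follows $\pi$ with
probability one. It can be taken pure and exact if there is no infinite play,
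if the game is two-player zero-sum, or if $\omega$ is the least outcome in
every order $\prec_i$.
\end{prop}

\begin{proof}
For each outcome $x$ and each $s\in V_x$, fix an $x$-play $\pi(s,x)$ from $s$.
A \emph{plan} is an $x$-play, for some $x$, with at most one marked position.
For a player $i$ and a state $s$, we define the punishment plan $P(i,s)$, with
outcome $x=\min_i M(s)$, as follows. If $x\succeq_i\omega$, it is $\pi(s,x)$.
Otherwise, start from $s$ and move to $x$-children with smaller $\kappa_{i,x}$
for as long as possible. By Lemma~\ref{lem:plans}, this descent ends either in
a terminal state or in a state of another player which has an $(i,x)$-threat
$(w,w',x')$. In the latter case, mark this position with this threat and
continue with $\pi(w,x)$.

Let $\delta=\eps/2$. The players start with the unmarked plan $\pi$. They
follow the current plan, except that at its marked position the player to move
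chooses $w$ with probability $1-\delta$ and $w'$ with probability $\delta$. The
plan changes in two situations.
\begin{itemize}
\item If the move to $w'$ is made at the marked position, the threat is
\emph{executed}. The new plan is the unmarked plan $\pi(w',x')$.
\item If a player $k$ leaves the plan in any other way, by moving to a state
$s$, the new plan is $P(k,s)$.
\end{itemize}
This defines a profile on all histories, and it follows $\pi$ with probability
one.

Fix a history $h$, and let $y$ be the outcome of the plan current at $h$. If
everyone conforms, the outcome is $y$ with probability at least $1-\delta$. So
the profile is $\eps$-concentrated, and each player $i$ expects at least
$u_i(y)-\delta$.

Now let $i$ alone use another strategy after $h$. Let $B$ be the event that
another player executes the threat of the plan current at $h$. Its probability
is at most $\delta$. We show that, outside $B$, the outcome is almost surely
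$\preceq_i y$. Then $i$ expects at most $u_i(y)+\delta$, and gains at most
$2\delta=\eps$.

Outside $B$, almost surely, each change of plan is of one of three kinds.
\begin{enumerate}
\item Player $i$ leaves a plan with outcome $x$ by moving from $s$ to $w$, and
the new plan is $P(i,w)$. As $x\in M(s)$ and $M$ is stable, $s$ does not reject
$x$. So the new outcome satisfies $\min_i M(w)\preceq_i x$.
\item Player $i$ executes a threat.
\item Another player executes the threat of a plan $P(i,\cdot)$.
\end{enumerate}
By the definition of a threat, changes of the last two kinds strictly lower the
outcome of the plan in the order $\prec_i$. So this outcome never increases. A
finite play has the outcome of its last plan, which is $\preceq_i y$. An
infinite play has outcome $\omega$, so only the case $y\prec_i\omega$ remains.

In that case no plan has outcome $\omega$, so all plans are finite. Along an
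infinite play, the plan therefore changes infinitely often. From some time on,
its outcome is a constant $x\prec_i\omega$, no threat is executed, and all
plans have the form $P(i,\cdot)$. At each visit to a marked position of such a
plan, the threat is executed with conditional probability $\delta$. So, outside
a null event, such a play visits only finitely many marked positions. Every
sufficiently late move is then either a step in the initial descent of a plan
$P(i,\cdot)$, or a move of $i$ to a child $w$ with $\min_i M(w)=x$. Both
decrease $\kappa_{i,x}$, which cannot go on forever. Hence the infinite plays
outside $B$ have probability zero.

If no plan is marked, the profile is pure and the same proof has no error term.
This happens when $\omega$ is least in every order. It also happens for two
players with opposite orders, since no $(i,x)$-threat can then exist at a state
of the other player. Finally, if there is no infinite play, the previous
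paragraph is not needed and we may take $P(i,s)=\pi(s,\min_i M(s))$.
\end{proof}

Conversely, $M$ misses no nearly deterministic equilibrium.

\begin{prop}\label{prop:converse}
Let the game be tie-free with gap $g$, and let $0\le\eps<g/3$. In an
$\eps$-concentrated $\eps$-equilibrium, the outcome that has probability at
least $1-\eps$ at the root belongs to $M(s_0)$.
\end{prop}

\begin{proof}
Let $\lambda(h)$ be the outcome that has probability at least $1-\eps$ after
the history $h$. It is unique since $\eps<1/3$. The expected payoff of a player
$k$ after $h$ is within $\eps$ of $u_k(\lambda(h))$. If $h$ ends in a
non-terminal state $s$, we have two facts.
\begin{enumerate}
\item[(i)] Every child $w$ satisfies $\lambda(hw)\preceq_{\pl(s)}\lambda(h)$.
Otherwise, moving to $w$ would gain at least $g-2\eps>\eps$.
\item[(ii)] Some child $w$ satisfies $\lambda(hw)=\lambda(h)$. Indeed, the
probability of an outcome after $h$ is an average of its probabilities after
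the histories $hw$.
\end{enumerate}
It suffices to show that the labeling
$d(s)=\{\lambda(h)\mid h\text{ ends in }s\}$ is stable. Facts (i) and (ii)
exclude cuts of types (C1) and (C2), respectively. Let $(o,R)$ be another cut
for $d$, and let $h$ end in $R$ with $\lambda(h)=o$.

For type (C3), the play stays in $R$ as long as $\lambda$ equals $o$. As $R$
has no terminal state and $o\neq\omega$, a play with outcome $o$ passes, after
$h$, through a first history where $\lambda\neq o$. From there, $o$ has
probability at most $\eps$. Thus $1-\eps\le\eps$, which is false.

For type (C4), we describe a deviation of player $i$ that keeps the play in $R$
as long as $\lambda$ equals $o$. At its states satisfying (a), it moves to a
child given by (ii), which is in $R$ by confinement. At its other states, it
moves to the child given by (b). There $\lambda\succeq_i o$, so $\lambda=o$ by
(i). Now consider a move of another player $k$ to a child $w'$. If $\lambda$
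remains $o$, then $w'\in R$ by confinement. Otherwise $\lambda$ becomes some
$o'\prec_k o$, by (i). By (ii) there is an $o$-child $w\neq w'$, and
$(w,w',o')$ is not an $(i,o)$-threat, so $o'\succ_i o$. From that moment, $i$
returns to its equilibrium strategy. If that moment never comes, the outcome is
$\omega\succ_i o$. So $i$ expects at least $u_i(o)+g-\eps$ and gains at least
$g-2\eps>\eps$, a contradiction.
\end{proof}

It remains to show that the algorithms compute $M$.

\begin{prop}\label{prop:exact}
If $r(s)=1$ after a call to \texttt{expand}, then $c(s)=M(s)$. Moreover, if $s$
is known, then for each $o\in c(s)$ some $o$-play from $s$ consists of known
states with $r=1$.
\end{prop}

\begin{proof}
The labeling $c$ is derived, so $\emptyset\neq M(x)\subseteq c(x)$ for all $x$,
by Lemma~\ref{lem:rank}. Hence $c(x)=M(x)$ if $x$ is not open, and no later cut
contains such a state.

Suppose that $s$ is open, and let $U=U(s)\subseteq\Sp$. Every child of a state
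of $U$ is in $U$ or is not open. Reduce $c$ to $M$ by further cuts, and suppose
that one of them meets $U$. Let $(o,R)$ be the first, applied to a labeling
$\tilde c$. Then $\tilde c$ and $c$ agree on the states of $U$ and on their
children, and those of these children that are in $R$ are in $U$.
Lemma~\ref{lem:restrict}, with $R'=R\cap U$, gives a cut for $c$ inside $U$.
But \texttt{expand} leaves no such cut. Hence $c=M$ on $U$.

For the second claim, note that all states of $U(s)$ have $r=1$. An $o$-play
from $s$ stays in $U(s)$ unless it meets a state $x$ with $c(x)=\{o\}$. From
the first such state, follow lower children for an $\{o\}$-rank of $c$ if
$o\neq\omega$, and safe children for $c$ if $o=\omega$. All the states met have
label $\{o\}$, so each has $r=1$ and is terminal or expanded. The result is an
$o$-play.
\end{proof}

Let $q=|O|$. Let $p$ be the number of states that the algorithm expands, and
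$m$ the number of edges leaving them. We count as one operation a comparison,
an access to the table of known states, the generation of a child, or a call to
$f_\theta$.

\begin{prop}\label{prop:time}
If $\St$ is finite, then $\ubfm$ and $\desc$ with set completion reach
$r(s_0)=1$ after at most $|\St|$ iterations and
$\mathcal{O}((nq^3+\log m)\,pm)$ operations.
\end{prop}

\begin{proof}
Each iteration expands a new state, which gives the first bound. Each cut
deletes an outcome at an expanded state, so at most $pq$ cuts are applied. The
algorithm therefore looks for a cut at most $p(q+1)$ times.

Fix $i$ and $o$. With $\mathcal{O}(qm)$ operations, we find for every explored
edge $(s,w)$ the minima $\min_i c(w)$ and $\min_{\pl(s)}c(w)$, whether
$o\in c(w)$, and whether $c(w)$ contains an outcome below $o$ for both $i$ and
$\pl(s)$. This identifies the cuts of types (C1) and (C2), and the states that
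have an $(i,o)$-threat. In (C3) and (C4), the condition on a state is preserved
when $R$ grows. So the largest admissible $R$ is found by starting from all
expanded states whose label contains $o$, and discarding states that violate
the condition. This takes $\mathcal{O}(m)$ operations if each state counts its
$o$-children outside $R$ and its children $w\in R$ with $\min_i c(w)=o$.

Looking for a cut thus costs $\mathcal{O}(nq^2m)$. Selection, the tests of $r$
and the updates of $v$ cost $\mathcal{O}(m\log m+nm)$ per expansion.
\end{proof}

\begin{thm}\label{thm:main}
With set completion, $\ubfm$ and $\desc$ are complete on all finite games,
cycles and ties included. For every root $s_0$ and every $f_\theta$, they stop
after at most $|\St|$ iterations and $\mathcal{O}((nq^3+\log m)\,pm)$
operations, with $r(s_0)=1$ and $c(s_0)=M(s_0)\neq\emptyset$. Moreover:
\begin{enumerate}
\item For each $o\in c(s_0)$, the explored graph contains a play from $s_0$
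with outcome $o$ which, for every $\eps\in(0,1)$, is followed with probability
one by an $\eps$-concentrated $\eps$-equilibrium. In the three special cases of
Proposition~\ref{prop:equilibrium}, the equilibrium can be taken pure and exact.
\item If the game is tie-free and $0\le\eps<g/3$, then $c(s_0)$ contains the
most likely outcome of every $\eps$-concentrated $\eps$-equilibrium. In
particular, it contains the outcome of every pure exact equilibrium.
\item Running the algorithm from every state gives a full description of the
equilibria of item~1 in time polynomial in $n$, $q$ and $|\St|$. Only the
probability of executing a threat depends on $\eps$.
\end{enumerate}
\end{thm}

\begin{proof}
The main statement follows from Proposition~\ref{prop:time},
Proposition~\ref{prop:exact} and Lemma~\ref{lem:rank}. Item~1 follows from
Propositions~\ref{prop:exact} and~\ref{prop:equilibrium}. The play is found by
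a graph search among the known states that have $r=1$ and whose label contains
$o$. Item~2 is Proposition~\ref{prop:converse}. For item~3, the runs give $M$
everywhere. Each $\pi(s,x)$ can be chosen as a simple path or as a path leading
to a cycle, and $\kappa_{i,x}$ is computed as in the proof of
Lemma~\ref{lem:plans}. The profile is described by its initial plan and at most
$(n+q)|\St|$ other plans, each of size $\mathcal{O}(|\St|)$.
\end{proof}

\begin{rem}\label{rem:source}
On a finite acyclic game, $M(s)$ is the singleton formed by the $\maxn$ value
of $s$ for the orders $\prec_i$. Indeed, if all children of $s$ have singleton
labels, (C1)--(C3) delete at $s$ every outcome but the best of these. Likewise,
(C1) leaves a singleton at $s$ as soon as one child is labeled only with the
best outcome of $\pl(s)$. So set completion includes both resolution rules
of~\cite{source}.

In a two-player zero-sum game, with or without cycles, $M(s)$ is the singleton
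formed by the minimax outcome. Indeed, $M$ depends only on the orders, so we
may assume that the game is tie-free. Each element of $M(s)$ is the outcome of
an exact equilibrium, and all of these have the same payoff.
\end{rem}

\subsection{Variant for Unknown Outcomes}

Algorithm~\ref{alg:search} uses the list of outcomes, which may be very long or
unavailable, for instance in score games. This list is not needed.

\begin{prop}
Suppose that $O$ is not given, but that $\omega$ is given and that outcomes
already met can be compared in each order $\prec_i$. Then
Theorem~\ref{thm:main} holds for a variant of each algorithm, with $q$ replaced
by $m+2$. The running time is thus polynomial in $n$ and in the size of the
explored graph.
\end{prop}

\begin{proof}
Add to $O$ a dummy outcome that no play has. By (C3), no stable labeling
contains it, so $M$ is unchanged. Let $K$ consist of $\omega$ and the outcomes
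of the known terminal states. Store each label as a subset of $K\cup\{*\}$,
where $*$ stands for all of $O\setminus K$. When an outcome enters $K$, add it
to each label containing $*$. There are at most $m+2$ symbols.

Treat $*$ as an outcome below all others for every player. Apply all cuts on
outcomes of $K$, but only cuts of type (C3) on $*$. A cut on $*$ is a sequence
of true cuts of type (C3). A cut on $o\in K$ is also a true cut. Indeed, the
$o$-children are represented exactly, a child witnessing a rejection of $o$ or
condition (b) cannot contain $*$, and every true threat appears as a stored
threat. So the represented labeling is derived. A label containing $*$ contains
both the dummy outcome and the nonempty set $M(s)$, so its state is open.

Suppose that $r(s)=1$. The states of $U(s)$ whose label contains $*$ would form
a cut of type (C3), so there are none. The states of $U(s)$ and their children
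therefore have no $*$ in their labels, and every true cut inside $U(s)$ would
have been applied. The proof of Proposition~\ref{prop:exact} needs nothing
more. The count of Proposition~\ref{prop:time} applies to the stored symbols.
\end{proof}

\section{Completeness in Infinite Games}\label{sec:infinite}

We now let $\St$ be infinite. Branching and the set $O$ remain finite, and $O$
is given. No correct algorithm can stop on all such games, so we ask that the
choice of the exploration order never be the reason for not stopping.

\subsection{Algorithms}

A misleading evaluation function can hold a best-first search forever in an
irrelevant part of an infinite game. The usual remedy is fairness.

\begin{defn}
A search is \emph{fair} if, whenever it runs forever, no state remains in
$U(s_0)\setminus\Sp$ from some time on.
\end{defn}

To make $\ubfm$ or $\desc$ fair, fix an integer $k\geq1$ and test $r(s_0)$
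after every expansion. After every $k$ ordinary expansions, also expand the
state of $U(s_0)\setminus\Sp$ that became known first. This is fair because
only finitely many states become known before any given one.

\subsection{Proof of Completeness}

We show that a fair search stops whenever any search does. We then determine
when this happens in two-player zero-sum games.

\begin{prop}\label{prop:fair}
If some search from $s_0$ stops, then every fair search from $s_0$ stops.
\end{prop}

\begin{proof}
Let the first search stop with the labeling $c^*$ and the finite set $E$ of
expanded states. Suppose that a fair search runs forever, and let $d$ be the
intersection of its labelings. Then $d$ is derived, and each label reaches its
$d$-value in finite time. Let $W$ be the set of states reachable from $s_0$ by
a path of states that are open for $d$. By fairness and induction along such
paths, each state of $W$ is eventually expanded. Hence $d$ has no cut $(o,R)$
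with $R$ a finite subset of $W$. Such a cut would be present after finitely
many expansions, and would have been applied.

We show that $d\subseteq c$ on $W$ for each labeling $c$ in the finite sequence
leading to $c^*$. This holds initially. Suppose that it holds for $c$, and let
$(o,R)$ be the next cut, so that $R\subseteq E$. A child $w\notin W$ of a state
of $W$ is not open for $d$. Thus $d(w)=M(w)\subseteq c(w)$, and $w\notin R$ if
$o\in d(w)$. If $R'=\{s\in R\cap W\mid o\in d(s)\}$ were nonempty,
Lemma~\ref{lem:restrict} would give a finite cut for $d$ inside $W$. So $R'$ is
empty and the inclusion is preserved.

All states of $W$ are therefore open for $c^*$. As the first search resolved
$s_0$, induction along paths gives $W\subseteq E$, so $W$ is finite. At some
finite time, the fair search has expanded all of $W$, and the labels of $s_0$,
of the states of $W$ and of their children are final. Then $r(s_0)=1$, a
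contradiction.
\end{proof}

In a two-player zero-sum game, we merge outcomes with equal payoffs, so that
the game is tie-free and its value can be viewed as an outcome. A finite
sequence of expansions \emph{determines the value} if $s_0$ has the same value
in all games, with the same $O$, $\omega$ and payoffs, in which these
expansions reveal the same information.

\begin{prop}\label{prop:zerosum}
In a two-player zero-sum game, $r(s_0)=1$ after a finite sequence of expansions
if and only if this sequence determines the value.
\end{prop}

\begin{proof}
If $r(s_0)=1$, the same run takes place in each of the games in question.
Proposition~\ref{prop:exact} and Remark~\ref{rem:source} give the same value in
all of them.

For the converse, compare outcomes with $\prec\,=\,\prec_1$. Complete the
explored graph by giving each known, non-terminal, unexpanded state a single
terminal child with outcome $\min_1 O$. Let $V(s)$ be the value of $s$ in this
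finite game, and let $\mu(s)=\min_1 c(s)$. We claim that $V(s)\preceq\mu(s)$
for every known $s$. Equality holds at unexpanded states.

If the claim fails, let $o$ be the least value of $\mu(s)$ among the known
states with $\mu(s)\prec V(s)$. Let $R$ be the set of known states with
$\mu(s)=o\prec V(s)$, so that $R\subseteq\Sp$. By the choice of $o$, every known
$w$ with $\mu(w)\preceq o\prec V(w)$ is in $R$. Let $s\in R$.
\begin{itemize}
\item If $\pl(s)=2$, every child $w$ has $V(w)\succ o$, so $s$ is confined.
There is no $(1,o)$-threat at $s$. Also, $s$ has an $o$-child, since otherwise
$(o,\{s\})$ would be a cut of type (C2) or (C3).
\item If $\pl(s)=1$, every child $w$ has $\mu(w)\preceq o$, since $s$ does not
reject $o$. So every child with $V(w)\succ o$ is in $R$, and there is such a
child.
\end{itemize}
If $o\prec\omega$, then $(o,R)$ is a cut of type (C4), which is impossible. If
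$\omega\preceq o$, player $2$ can keep the play in $R$, either forever or until
player $1$ moves to a state with $V\preceq o$. Then $V\preceq o$ on $R$, again a
contradiction. This proves the claim.

By symmetry, the value of $s_0$ is at least $\max_1 c(s_0)$ in another
completion of the explored graph. If the value is determined, $c(s_0)$ is
therefore a singleton, and $r(s_0)=1$.
\end{proof}

\begin{thm}\label{thm:infinite}
Consider a possibly infinite game with finite branching and a given finite set
of outcomes. The fair versions of $\ubfm$ and $\desc$ with set completion stop
on $s_0$ if and only if some search does. When they stop, $c(s_0)=M(s_0)$ is
nonempty and items~1 and~2 of Theorem~\ref{thm:main} hold. If the game is
two-player zero-sum, they stop if and only if some finite sequence of
expansions determines the value.
\end{thm}

\begin{proof}
The first statement is Proposition~\ref{prop:fair}. The second follows from
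Lemma~\ref{lem:rank} and Propositions~\ref{prop:equilibrium},
\ref{prop:converse} and~\ref{prop:exact}, none of which assumes that $\St$ is
finite. The third follows from Propositions~\ref{prop:fair}
and~\ref{prop:zerosum}.
\end{proof}

\end{document}
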